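\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}

\title{\bfseries Which utilities have a Pandora's rule?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Weitzman's search problem an agent pays to open boxes and keeps the best prize she finds. Olszewski and Weber let her utility depend on all the prizes found, and determined when one particular index rule remains optimal. We determine when any index rule is optimal, even one that depends arbitrarily on the history. Prizes may lie in any set, boxes may be of several types, each available in any number, and we assume only that the order of discovery is irrelevant and that an extra prize does no harm. An optimal index rule exists exactly when utility is an additive term plus the value of the best bundle of prizes under a gross substitutes bundle cost. In this model, that closes the gap between the necessary and the sufficient conditions recently found by Choi. For a single type and diminishing returns, the same utilities are the only ones for which the order of search can always be fixed in advance. We also settle the conjecture of Olszewski and Weber on finite reservation values.
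\end{abstract}

\section{Weitzman's problem and the reach of index rules}

\subsection{Searching when every prize counts}

Pandora faces finitely many closed boxes. Opening box $i$ costs $c_i\ge0$ and reveals a prize $X_i$, drawn independently of the others from a known distribution $F_i$. She opens boxes one at a time and stops when she likes. If by then she has opened the set $S$ and found $x_S=(x_i,\ i\in S)$, her payoff is
\[
u(x_S)-\sum_{i\in S}c_i .
\]
Weitzman \cite{W} showed that for $u(x_S)=\max_i x_i$ the expected payoff is maximized by giving each box a score, computed without reference to the other boxes, and opening boxes in order of their scores.

Olszewski and Weber \cite{OW} extended this score to utilities of nonnegative real prizes that are symmetric, continuous, nondecreasing and submodular. Their main theorem says that if the resulting \emph{generalized Pandora's rule} is optimal for all costs and distributions, however ties are broken, then
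\begin{equation}\label{spr}
u(x_S)=\sum_{i\in S}f(x_i)+g\bigl(\max_{i\in S}x_i\bigr)
\end{equation}
for nondecreasing $f,g$ that vanish at $0$. The proof uses boxes whose scores are all infinite. They conjectured that, under mild restrictions on $u$, boxes with finite scores would be enough.

That theorem concerns one formula for the score, and a different formula may succeed where it fails. For instance, the sum of the two best prizes is not of the form \eqref{spr}, but it is handled by Weitzman's original scores \cite{S,C}. We therefore ask the following.

\paragraph{Question 1} {\itshape For which utilities is there any index rule that is optimal for all costs and distributions?}\medskip

The closest work is that of Choi \cite{C}. He proves that if such a rule exists, then for each realization of the prizes the set function $S\mapsto u(x_S)$ has the gross substitutes property of Kelso and Crawford \cite{KC}. He gives an optimal index rule for the utilities of Definition~\ref{def:bundle} below, and shows that optimality of that particular rule forces a payoff of bundle form. He also observes that outside this form gross substitutes need not be sufficient. What remains is to decide whether some other index can serve some other utility.

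\subsection{Index rules}

Let the set of prizes $\X$ be arbitrary, and partitioned into nonempty sets $\X_\tau$ called \emph{types}. A box of type $\tau$ has a cost $c\ge0$ and a finitely supported distribution on $\X_\tau$. A \emph{problem} is any finite set of labelled boxes; it may contain any number of each type. The model of \cite{OW} has a single type. Several types allow a search in which, say, some boxes hold houses and others hold jobs.

We write $h$ for a finite list of prizes, $hx$ for that list with $x$ appended, and $x^n$ for $n$ copies of $x$. The next assumption is in force throughout.

\begin{assumption}\label{as:1}
The value $u(h)$ does not depend on the order of $h$. Also, $u(\varnothing)=0$ and $u(hx)\ge u(h)$ for all $h$ and $x$.
\end{assumption}

\begin{definition}[Index rule]
An index rule assigns an element of a totally ordered set to each unopened box and to the action of stopping, and takes the action with the greatest index. Ties are broken by a fixed order. Each index may depend in any way on the record of the boxes opened and prizes found. The index of a box may also depend on its own label, type, cost and distribution. There is no other dependence on the unopened boxes. The rule is \emph{optimal} if it maximizes expected payoff in every problem.
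\end{definition}

This is essentially the notion used in \cite{C}, except that we require nothing of the rule at histories it does not reach.

\subsection{Bundle utilities}

\begin{definition}\label{def:bundle}
We call $u$ a \emph{bundle utility} if
\begin{equation}\label{bundle}
u(x_S)=\sum_{i\in S}f(x_i)+\max_{T\subseteq S}\Bigl\{\sum_{i\in T}g(x_i)-\rho(T)\Bigr\},
\end{equation}
where $f,g:\X\to[0,\infty)$, the cost $\rho(T)\in[0,\infty]$ depends only on how many members of $T$ have each type, $\rho(\varnothing)=0$, and the following exchange property holds. For all finite sets of boxes $T,T'$ and all $i\in T\setminus T'$, there is $J\subseteq T'\setminus T$ with $|J|\le1$ and
\begin{equation}\label{exch}
\rho\bigl((T\setminus\{i\})\cup J\bigr)+\rho\bigl((T'\setminus J)\cup\{i\}\bigr)\le\rho(T)+\rho(T').
\end{equation}
\end{definition}

So Pandora earns $f$ from each prize she sees and $g$ from each prize she keeps, and she pays $\rho$ for the bundle kept. Property \eqref{exch} is the exchange form of the gross substitutes condition on $-\rho$.

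Our main result, Theorem~\ref{thm:nec} in Section~2, is that only bundle utilities have an optimal index rule. The converse, which is Choi's, is in Section~3. Together they answer Question~1. Section~4 specializes to one type. There we show that the same class governs whether the order of search can be fixed in advance, and we settle the conjecture of \cite{OW}. The mechanism behind Theorem~\ref{thm:nec} can be seen in a small example.

\paragraph{Example 1.}
Let $u$ be twice the best prize plus the second best. For fixed prizes this is an assignment valuation, so gross substitutes holds. Box $A$ costs $13$ and holds $20$ with probability $1/5$. Box $B$ costs $18$ and holds $20$ with probability $1/2$. Otherwise each holds $10$.

The expected net gains from opening $A$ and $B$ are $11$ and $12$ at the start, and $1$ and $2$ after a $10$ has been found. They are negative after a $20$ or after two prizes. With these two boxes, starting with $A$ yields $11+\frac45\cdot2=12.6$ and starting with $B$ yields $12+\frac12\cdot1=12.5$. Now add a second copy of $B$. Starting with $A$ still yields $12.6$, but starting with $B$ yields $12+\frac12\cdot2=13$. Duplicating the rejected box has made it the right choice, and no index rule can follow such a change.

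\section{Necessary conditions for index rule optimality}

Define
\[
\Delta_h(x)=u(hx)-u(h),\qquad K_h(x,y)=\Delta_h(x)-\Delta_{hy}(x),\qquad k_h(x)=K_h(x,x).
\]
Thus $K_h(x,y)$ is the amount by which finding $y$ lowers the marginal utility of $x$. It is symmetric in $x,y$, and $K_h(x,y)\le\Delta_h(x)$ by Assumption~\ref{as:1}. Expanding in terms of $u$ shows that
\begin{equation}\label{sym}
K_h(x,y)-K_{hz}(x,y)\quad\text{is symmetric in }x,y,z.
\end{equation}

The \emph{surplus} at $h$ of a box with prize $X$ and cost $c$ is $E\Delta_h(X)-c$. Let boxes $A,B$ have prizes $X,Y$ and surpluses $a(h),b(h)$. If these are the only boxes left, the advantage of starting with $A$ over starting with $B$ is
\begin{align}
D_h&=\bigl[a(h)+E\,b(hX)^+\bigr]-\bigl[b(h)+E\,a(hY)^+\bigr]\label{D1}\\
&=E\,b(hX)^--E\,a(hY)^-,\label{D2}
\end{align}
where $t^\pm=\max\{\pm t,0\}$. The second line holds because $a(h)+Eb(hX)=b(h)+Ea(hY)$. It is the two-box case of the regret identity in \cite{C}.

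\begin{definition}
A \emph{reversal} consists of a list $h$, a prize $z$, and boxes $A,B$ of the same type as $z$, such that $a(hz)>0$, $b(hz)>0$ and $D_h>0>D_{hz}$.
\end{definition}

We need three lemmas, which are proved in Appendices A, B and C.

\begin{lemma}\label{lem:1}
If some index rule is optimal, then for all $h$ and all prizes $x,y,z$:

(a) $K_h(x,y)\ge0$;

(b) $K_h(x,y)\ge\min\{K_h(x,z),K_h(y,z)\}$;

(c) there is no reversal.
\end{lemma}

Parts (a) and (b) amount to Choi's necessary condition \cite[Theorem 3]{C}, and use only boxes whose contents are certain. Part (c) is the new ingredient. Its proof turns any reversal into a situation like Example~1.

\begin{lemma}\label{lem:2}
Suppose that (a) and (c) of Lemma~\ref{lem:1} hold. Then for all $h$ and all $x,y$ of the same type:

(a) $K_h(x,y)=\min\{k_h(x),k_h(y)\}$;

(b) if $k_h(y)<k_h(x)$, then $k_{hy}(y)=0<k_{hy}(x)$.
\end{lemma}

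\begin{lemma}\label{lem:3}
Suppose that (a)--(c) of Lemma~\ref{lem:1} hold. Then there are $f,g:\X\to[0,\infty)$ and thresholds $\theta_\tau(h)\in[0,\infty)$, with $\theta_\tau(\varnothing)=0$, such that
\begin{equation}\label{thr}
\Delta_h(x)=f(x)+\bigl(g(x)-\theta_\tau(h)\bigr)^+\qquad\text{for all $h$, $\tau$ and $x\in\X_\tau$.}
\end{equation}
\end{lemma}

We also use the local test for gross substitutes, which combines results of Reijnierse, van Gellekom and Potters \cite{RGP} and of Fujishige and Yang \cite{FY}. Let $\nu$ be a real submodular function on the subsets of a finite set. Suppose that for all $H$ and all distinct $i,j,l\notin H$,
\[
\nu(H\cup\{i,j\})+\nu(H\cup\{l\})\le\max\bigl\{\nu(H\cup\{i,l\})+\nu(H\cup\{j\}),\ \nu(H\cup\{j,l\})+\nu(H\cup\{i\})\bigr\}.
\]
Then $-\nu$ has property \eqref{exch}. For $\nu(T)=u(x_T)$, the two hypotheses follow directly from (a) and (b) of Lemma~\ref{lem:1}.

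\begin{theorem}\label{thm:nec}
If some index rule is optimal, then $u$ is a bundle utility.
\end{theorem}

\paragraph{Remark.} The proof needs optimality only in problems where each box has at most two possible prizes, and all but at most three boxes are free and have certain contents.

\begin{proof}
We use only (a)--(c) of Lemma~\ref{lem:1}. Take $f,g$ from Lemma~\ref{lem:3} and put
\[
W(x_S)=u(x_S)-\sum_{i\in S}f(x_i),\qquad P(x_S)=\sum_{i\in S}g(x_i)-W(x_S).
\]
By \eqref{thr}, for $x\in\X_\tau$,
\begin{equation}\label{WP}
W(hx)=W(h)+(g(x)-\theta_\tau(h))^+,\qquad P(hx)=P(h)+\min\{g(x),\theta_\tau(h)\}.
\end{equation}
To \emph{upgrade} an entry by $\delta\ge0$ is to replace it by a prize of the same type whose value of $g$ is greater by $\delta$. By \eqref{WP}, this does not lower $P$, and it raises $W$ by at most $\delta$. Let $\rho(T)\in[0,\infty]$ be the supremum of $P(y_T)$ over all vectors $y_T$ with the types of $T$. Then $\rho(\varnothing)=0$, and for every $T\subseteq S$,
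\begin{equation}\label{lower}
W(x_S)\ge W(x_T)\ge\sum_{i\in T}g(x_i)-\rho(T).
\end{equation}

To get equality, choose a minimal $T\subseteq S$ with $W(x_T)=W(x_S)$. Call a vector \emph{tight} if deleting any one entry strictly lowers $W$. Then $x_T$ is tight. In a tight vector, the value of $g$ at each entry exceeds the threshold set by the others. So an upgrade by $\delta$ raises $W$ by exactly $\delta$ and leaves $P$ unchanged. The new vector is again tight, because the value of $W$ after any one deletion has risen by at most $\delta$.

Now let $y_T$ have the same types as $x_T$. Form $z_T$ by taking in each coordinate whichever of $x_i,y_i$ has the greater $g$. It is reached from both vectors by upgrades, so $P(y_T)\le P(z_T)=P(x_T)$. Hence $\rho(T)=P(x_T)$ and equality holds throughout \eqref{lower}. This proves \eqref{bundle}.

It remains to check \eqref{exch}. Fix a finite set of boxes. For each box $i$ choose prizes $x_i^{(n)}$ of its type such that $g(x_i^{(n)})$ increases to the supremum of $g$ on that type, taking a constant sequence if the supremum is attained. Each $y_T$ can be upgraded to $x_T^{(n)}$ for large $n$, so $P(x^{(n)}_T)\uparrow\rho(T)$ for every $T$. The set function $T\mapsto P(x_T^{(n)})$ differs from $T\mapsto-u(x_T^{(n)})$ by an additive function, so by the local test it satisfies \eqref{exch}. Given $T,T',i$, a single $J$ works for infinitely many $n$, and we pass to the limit along these.
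\end{proof}

\section{Sufficient conditions for index rule optimality}

Let $u$ be a bundle utility. Write $g_i=g(X_i)$ and $c_i'=c_i-Ef(X_i)$, and define
\begin{equation}\label{r}
r_i=\min\{r\in\mathbb R:\ E(g_i-r)^+\le c_i'\},
\end{equation}
with $r_i=\infty$ if the set is empty. For a real vector $v_S$ let
\[
M(v_S)=\max_{T\subseteq S}\Bigl\{\sum_{j\in T}v_j-\rho(T)\Bigr\}.
\]
When the set $S$ has been opened, give box $i\notin S$ the index
\[
I_i=M(g_S,r_i)-M(g_S)\ge0,
\]
or $I_i=\infty$ if $r_i=\infty$.

The next theorem is due to Choi \cite{C}, and is closely related to the greedy policies of Singla \cite{S}. For completeness we give a short proof, using the capped values of Kleinberg, Waggoner and Weyl \cite{KWW}. It applies to all distributions for which $f(X_i)$ and $g(X_i)$ are integrable.

\begin{theorem}\label{thm:suf}
For a bundle utility it is optimal to open any box of greatest index $I_i$ while some index is positive, and to stop otherwise.
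\end{theorem}

\begin{proof}
Whether a box is opened is independent of its contents, so any policy has expected payoff $E[M(g_S)-\sum_{i\in S}c_i']$. If $r_i=\infty$ then $c_i'\le0$, and since $M$ is nondecreasing in $S$ nothing is lost by opening all such boxes first. Suppose this has been done. Each remaining box has $E(g_i-r_i)^+=c_i'$.

Given $S$, put $v_j=g_j$ for $j\in S$ and $v_j=\min\{g_j,r_j\}$ for $j\notin S$. Let $\Phi(g_S)=E[M(v)\mid g_S]$. Raising one coordinate by $t$ raises $M$ by at most $t$, and $E(g_i-v_i)=c_i'$ for $i\notin S$. Hence
\begin{equation}\label{bell}
\Phi(g_S)\ge M(g_S),\qquad \Phi(g_S)\ge-c_i'+E\,\Phi(g_S,g_i)\quad(i\notin S).
\end{equation}
By backward induction it is enough to show equality for the action that the rule takes. Write $\operatorname{val}(T)=\sum_{j\in T}v_j-\rho(T)$.

Suppose that $I_i>0$ is the greatest index. Equality follows if, whenever $g_i>r_i$, some maximizer of $\operatorname{val}$ contains $i$. In that event $v_i=r_i$. Let $T$ maximize $\operatorname{val}$ among subsets of $S\cup\{i\}$, so that $\operatorname{val}(T)=M(g_S)+I_i$ and $i\in T$. Let $T'$ be an unrestricted maximizer. If $i\notin T'$, take $J$ from \eqref{exch}. The set $(T\setminus\{i\})\cup J$ has at most one unopened member $j$, and $v_j\le r_j$ and $I_j\le I_i$. So its value is at most $\operatorname{val}(T)$. By \eqref{exch}, $(T'\setminus J)\cup\{i\}$ is then a maximizer.

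Suppose instead that all indices are $0$. Let $T$ be a maximizer with the fewest unopened members, and let $T'$ be best among subsets of $S$. If $T$ has an unopened member $i$, take $J$ from \eqref{exch}. Since $I_i=0$, the set $(T'\setminus J)\cup\{i\}$ is no better than $T'$. So $(T\setminus\{i\})\cup J$ is a maximizer with fewer unopened members, a contradiction. Thus $M(v)=M(g_S)$, and the first inequality in \eqref{bell} is an equality.
\end{proof}

Like \cite{OW}, and unlike \cite{C}, we allow any number of boxes of a type. Theorem~\ref{thm:nec} is false if only one box of each type is allowed.

\paragraph{Example 2.}
Allow at most one box of each of three types. The first holds $x$ or $x'$, and the other two hold $y$ and $y'$ for certain. Let $u=\min\{N,1\}+\min\{N',2\}$, where $N$ counts the prizes found other than $x'$, and $N'$ counts those other than $x$.

At the lists $\varnothing$, $y$, $yy'$ the marginal utilities of $x$ are $1,0,0$, and those of $x'$ are $1,1,0$. Under \eqref{bundle} these would have the form $f+(g-\theta)^+$ with a common threshold $\theta$. The first step would force $\theta$ to rise and $(g(x')-\theta)^+$ to be zero, making the second step impossible. So $u$ is not a bundle utility.

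Yet an index rule is optimal. The sure prizes are interchangeable; the first of them adds at least $1$ to $u$ and the second at most $1$. So the cheaper sure box can be opened at once if it costs at most $1$. Otherwise the dearer one can be discarded, which leaves two boxes and the bundle utility $\min\{N,1\}+N'$. At the start we may therefore rank sure boxes of cost at most $1$ first, the cheaper ahead, and rank the other boxes by the $r_i$ of this bundle utility, with stopping at $0$. After any opening there remains either a Weitzman problem or two interchangeable sure boxes with nonincreasing marginal utilities. Both are solved by indices.

\section{Boxes of a single type}

\subsection{Index rules and fixed orders}

Weitzman's solution is simple in two respects. The ranking of two boxes does not depend on which others are present, and it does not depend on the prizes found. Berger, Ezra, Feldman and Fusco \cite{BEFF} showed that the second property survives when opening costs are made submodular. We now show that when it is the utility that is generalized, the two properties stand or fall together.

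Say that a policy has a \emph{fixed order} if there is an ordering of the boxes such that it never opens an earlier box after a later one. The ordering may depend on the whole problem, and the policy may skip boxes and stop adaptively.

\begin{theorem}\label{thm:one}
Suppose there is one type, containing a prize $0$ with $u(h0)=u(h)$ for all $h$. The following are equivalent.

(a) Some index rule is optimal.

(b) There are $f,g:\X\to[0,\infty)$ and $0=m_1\le m_2\le\cdots\le\infty$ such that, whenever $g(x_1)\ge\cdots\ge g(x_n)$,
\begin{equation}\label{one}
u(x_1,\dots,x_n)=\sum_{\ell=1}^nf(x_\ell)+\sum_{\ell=1}^n\bigl(g(x_\ell)-m_\ell\bigr)^+ .
\end{equation}

(c) $K_h\ge0$ for all $h$, and every problem has an optimal policy with a fixed order.
\end{theorem}

\begin{proof}
With one type, $\rho$ is a function of $|T|$, and the proof of Theorem~\ref{thm:nec} gives $\rho(1)=0$. Taking $T'\subset T$ in \eqref{exch} gives $\rho(n-1)\le\rho(n)$ and $2\rho(n)\le\rho(n-1)+\rho(n+1)$. So $\rho(n)=m_1+\dots+m_n$ with $m_\ell$ as in (b), and \eqref{bundle} becomes \eqref{one}. Conversely, such a $\rho$ satisfies \eqref{exch}: take $|J|=1$ if $T'\not\subseteq T$, and use convexity otherwise. Thus (a) and (b) are equivalent, by Theorems \ref{thm:nec} and~\ref{thm:suf}.

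If they hold, then $K_h\ge0$ by Lemma~\ref{lem:1}. At each history $I_i$ is the same nondecreasing function of $r_i$ for every box. So the boxes can be opened in nonincreasing order of $r_i$, which gives (c).

Now assume (c), and suppose there is a reversal $(h,z,A,B)$. Halve the cost of each of $A,B$, and replace its prize by $0$ with probability $1/2$. All surpluses are halved. Since $a$ and $b$ are positive at $h$ and $hz$, formula \eqref{D2} shows that $D_h$ and $D_{hz}$ are divided by $4$. So we still have a reversal.

Consider the problem consisting of $A$, $B$, free boxes holding the entries of $h$, and a free box whose prize $Z$ is $0$ or $z$ with equal probabilities. Pandora can open the free boxes first and then act optimally for each value of $Z$. Given $Z=z$, a policy that never opens $A$ after $B$ earns at most
\[
u(hz)+\max\bigl\{a(hz)+E\,b(hzX)^+,\ b(hz)\bigr\}<u(hz)+b(hz)+E\,a(hzY)^+ .
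\]
The inequality holds because $D_{hz}<0$ and $E\,a(hzY)^+\ge a(hz)/2>0$. Such a policy is therefore suboptimal. In the same way, a policy that never opens $B$ after $A$ is suboptimal given $Z=0$. This contradicts (c).

Hence there is no reversal. With one type, Lemma~\ref{lem:2}(a) implies property (b) of Lemma~\ref{lem:1}. So all three properties of that lemma hold, and the proof of Theorem~\ref{thm:nec} gives \eqref{one}.
\end{proof}

\subsection{Applications}

Let $\X=[0,\infty)$ and $u=\sum_\ell w_\ell x_\ell$ for $x_1\ge x_2\ge\cdots$, where $w_1\ge w_2\ge\cdots\ge0$. \emph{An optimal index rule exists if and only if the weights take at most two values.} Such weights give \eqref{one} with $f,g$ linear and each $m_\ell\in\{0,\infty\}$. Conversely, suppose an optimal index rule exists and $w_\ell>w_{\ell+1}$. Take $0<y<x$ and $h=x^{\ell-1}$. Then $k_h(y)<k_h(x)$, and repeated use of Lemma~\ref{lem:2}(b) gives $0=k_{hy^n}(y)=(w_{\ell+n}-w_{\ell+n+1})y$ for all $n\ge1$.

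Next let $u=\psi(\sum_ix_i)$, with $\psi$ continuous, concave and nondecreasing, and $\psi(0)=0$. \emph{On $\X=[0,\infty)$ an optimal index rule exists only if $\psi$ is linear.} Indeed, Lemma~\ref{lem:2}(a) makes $\psi(x+y)-\psi(x)$ constant in $x\ge y$, so $\psi$ is affine on $[y,\infty)$ for every $y>0$. On $\X=\{0,1\}$, by contrast, every such $\psi$ has the form \eqref{one}, with $f=0$, $g=\psi$ and $m_\ell=\psi(1)-\psi(\ell)+\psi(\ell-1)$. This places Example~1 of \cite{OW} in the same class.

\subsection{Finite reservation values}

We return to the hypotheses of \cite{OW}.

\begin{assumption}\label{as:2}
There is one type, $\X=[0,\infty)$, and $u(h0)=u(h)$. On vectors of each length, $u$ is continuous, nondecreasing and submodular, the last meaning that $u(x)+u(y)\ge u(x\wedge y)+u(x\vee y)$.
\end{assumption}

The \emph{reservation value} of a box at $h$ is the least $y\ge0$ for which its surplus at $hy$ is nonpositive, or $\infty$ if there is none. The generalized Pandora's rule opens a box of greatest reservation value, and stops when all are $0$.

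\paragraph{Remark.} Under \eqref{one}, the surplus of box $i$ at $h$ is $E(g_i-\theta(h))^+-c_i'$ and its index is $I_i=(r_i-\theta(h))^+$, for a finite threshold $\theta(h)$ common to all boxes. Its reservation value is thus the least $y$ with $\theta(hy)\ge r_i$. This is nondecreasing in $r_i$, and is positive exactly when $I_i$ is. So the generalized Pandora's rule is optimal if ties are broken by $r_i$. In other words, under Assumption~\ref{as:2}, whenever any index rule is optimal, so is a version of the rule of \cite{OW}. The narrower class \eqref{spr} results from requiring every way of breaking ties to be optimal.\medskip

The conjecture in \cite[Appendix D]{OW} concerns what happens when only boxes with finite reservation values are admitted. Put
\[
\varphi(x)=u(x,x)-u(x),\qquad \gamma(x)=2u(x)-u(x,x).
\]
The function $\gamma=k_\varnothing$ is continuous and nondecreasing. Let $\bar y$ be its least maximizer, with $\bar y=\infty$ if it has no maximum. The next theorem is proved in Appendix D.

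\begin{theorem}\label{thm:fin}
Let Assumption~\ref{as:2} hold, and consider the problems in which every box has a finite reservation value at the start. The following are equivalent.

(a) In each such problem the generalized Pandora's rule is optimal for some way of breaking ties.

(b) In each such problem it is optimal for every way of breaking ties.

(c) Whenever $x_1\ge\cdots\ge x_n$ and $x_2\le\bar y$,
\begin{equation}\label{fin}
u(x_1,\dots,x_n)=\gamma(x_1)+\sum_{\ell=1}^n\varphi(x_\ell).
\end{equation}
In particular, if $\gamma$ has no maximum, then (a) implies that $u$ has the form \eqref{spr}.
\end{theorem}

So the conjecture is true under the restriction that $\gamma$ has no maximum, as when it is strictly increasing. No weaker restriction on $\gamma$ will do. Take any continuous nondecreasing $\gamma$ with $\gamma(0)=0$ and least maximizer $\bar y<\infty$, and let
\[
u=\gamma(x_1)+(x_1-\bar y)^++(x_2-\bar y)^+ ,
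\]
where $x_1\ge x_2$ are the two best prizes and a missing prize counts as $0$. This utility satisfies Assumption~\ref{as:2}, has $2u(x)-u(x,x)=\gamma(x)$, and satisfies (c). It is not of the form \eqref{spr}, since $u(x)<u(x,x)=u(x,x,x)$ for $x>\bar y$.

\section{Conclusions}

Banks and Sundaram \cite{BS} showed that no index, whatever its formula, solves the bandit problem with switching costs. Theorem~\ref{thm:nec} is an impossibility result of that kind for every utility outside one explicit class. Gross substitutes is what deterministic problems require of an index. Uncertainty adds the requirement that prizes of a type lie on a single scale $g$, and that everything found so far acts on them through a single threshold.

Two questions remain. Example~2 shows that the class grows when only one box of each type is allowed, and we have not described that larger class. Nor have we treated utilities that depend on the order of discovery, such as those that arise from discounting.

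\appendix
\section*{Appendix}

We write $(h;R)$ for the problem in which Pandora already holds $h$ and faces the boxes $R$. Its payoffs are measured net of $u(h)$, and its value is $V(h;R)$. The expected payoff of a policy is the expected sum of the surpluses of the boxes at the moments they are opened. If $K\ge0$ everywhere, surpluses never rise, so it is optimal to stop once none is positive. We often specify a box by its distribution and its surplus at some list, which determine its cost.

\section{Proof of Lemma~\ref{lem:1}}

We first show that an optimal index rule yields the following property. As in \cite{OW}, free boxes are used to create a given history.
\begin{itemize}
\item[$(*)$] For every $h$ and $R$ there is an action $\omega\in R\cup\{\text{stop}\}$ that is an optimal first action in $(h;R')$ for every $R'\subseteq R$ in which it is available.
\end{itemize}
Add to $R$ one free box for each entry of $h$, holding that entry for certain. Run the rule, and let $\omega$ be its first action other than opening an added box. Now replace $R$ by a subset $R'$ in which $\omega$ is available. The remaining indices are unchanged, so the rule acts as before up to and including $\omega$. By Assumption~\ref{as:1}, its payoff is at most $u(h)$ plus the best payoff in $(h;R')$ that begins with $\omega$. Opening all the added boxes first would allow $u(h)+V(h;R')$. Since the rule is optimal, $(*)$ follows.

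\paragraph{Part (a).} This argument and the next follow \cite{C}. Suppose $K_h(x,y)=-3\epsilon<0$. Take boxes holding $x$ and $y$ for certain, each with surplus $-\epsilon$ at $h$. Opening both earns $\epsilon$, so $\omega$ is one of the boxes. But that box should not be opened when it is alone, contrary to $(*)$.

\paragraph{Part (b).} If the inequality fails, choose numbers $a,b$ with
\[
K_h(x,y)<b<a<\min\{K_h(x,z),\ K_h(y,z),\ 2b-K_h(x,y)\}.
\]
Let $A,B,B'$ hold $z,x,y$ for certain, with surpluses $a,b,b$ at $h$. The costs are positive because $K_h\le\Delta_h$. Starting with $A$ earns at best $a>0$, since the other surpluses then become negative. Opening $B$ and $B'$ earns $2b-K_h(x,y)>a$. So $\omega$ is $B$ or $B'$. But when only $A$ and $\omega$ are present, starting with $\omega$ earns at best $b<a$, contrary to $(*)$.

\paragraph{Part (c).} Let $(h,z,A,B)$ be a reversal. Its defining inequalities are strict, so after moving a little probability we may assume that $p=\Pr(Y=z)>0$. Put $\eta=-D_{hz}>0$.

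Raise the cost of $A$ by $t\ge0$. By \eqref{D1}, $D_h$ is continuous in $t$ and tends to $-\infty$. So we can choose $t$ such that
\begin{equation}\label{near}
0<D_h<p\eta .
\end{equation}
From now on $A$ and $a$ refer to the new cost. For any list $h'$ let
\[
G(h')=V(h';\{A,B\})-a(h')^+-E\,b(h'X)^+ .
\]
Then $G(h')\ge0$. If $a(h')\ge0$, this is seen by opening $A$ first. Otherwise it follows from $V(h';\{A,B\})\ge b(h')^+\ge E\,b(h'X)^+$. Opening $B$ first gives
\[
G(hz)\ge b(hz)-E\,b(hzX)^+-E\bigl[a(hz)^+-a(hzY)^+\bigr].
\]
At $t=0$ the right side equals $\eta$. It is nondecreasing in $t$, because $a(hzY)\le a(hz)$ and both are lowered by $t$. Hence $G(hz)\ge\eta$, and $E\,G(hY)\ge p\eta$.

Let $B'$ be a copy of $B$, and consider $(h;\{A,B,B'\})$. By part (a), $V(h';\{B,B'\})=b(h')^++E\,b(h'Y)^+$ for every $h'$. So the best payoffs beginning with $A$ and with $B$ are
\begin{align*}
Q_A&=a(h)+E\,b(hX)^++E\,b(hXY)^+,\\
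Q_B&=b(h)+E\,a(hY)^++E\,b(hYX)^++E\,G(hY).
\end{align*}
By \eqref{near}, $Q_B-Q_A=E\,G(hY)-D_h>0$. Also $Q_B\ge b(h)\ge b(hz)>0$. So $\omega$ is $B$ or $B'$. But $D_h>0$, so $\omega$ is not optimal when only $A$ and $\omega$ are present. This contradicts $(*)$.\qed

\section{Proof of Lemma~\ref{lem:2}}

Take independent $X,Y$ with values in $\{x,y\}$, and suppose that $\kappa=E\,K_{hy}(X,Y)>0$. Choose the costs of $A,B$ so that $a(hy)=\alpha$ and $b(hy)=\beta$, where $0\le\alpha,\beta<\kappa$. These costs are positive, since $E\Delta_{hy}(X)$ and $E\Delta_{hy}(Y)$ are at least $\kappa$. If $\alpha=0<\beta$, then \eqref{D1} gives
\[
D_{hy}=E\bigl(\beta-E[K_{hy}(X,Y)\mid X]\bigr)^+-\beta<0 .
\]
If $D_h$ were positive at $\alpha=\beta=0$, we could take $\beta>0$ small, and then $\alpha>0$ smaller still, to obtain a reversal with $z=y$. Therefore
\begin{equation}\label{test}
\kappa>0\quad\Longrightarrow\quad D_h\le0\ \text{ when }\alpha=\beta=0 .
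\end{equation}
To check that $\kappa>0$ we use two consequences of \eqref{sym} and $K_{hx}\ge0$:
\begin{equation}\label{two}
K_{hy}(x,y)\ge K_h(x,y)-k_h(y),\qquad k_{hy}(x)\ge k_h(x)-K_h(x,y).
\end{equation}

\paragraph{Part (a).} Suppose first that $K_h(x,y)>k_h(y)$. Take $X=x$ and $Y=y$. Then $\kappa>0$ by \eqref{two}. At $\alpha=\beta=0$ we have $a(hY)=0$ and $b(hX)=k_h(y)-K_h(x,y)<0$. So $D_h>0$ by \eqref{D2}, contradicting \eqref{test}. Exchanging $x$ and $y$, we conclude that $K_h(x,y)\le\min\{k_h(x),k_h(y)\}$.

Suppose this inequality is strict. Take $Y=x$, and let $X$ be $x$ or $y$ with equal probabilities. Then $\kappa\ge k_{hy}(x)/2>0$ by \eqref{two}. At $\alpha=\beta=0$,
\[
b(hy)=0,\qquad b(hx)=K_h(x,y)-k_h(x),\qquad a(hx)=\tfrac12\bigl(k_h(y)-k_h(x)\bigr).
\]
By \eqref{D2}, $D_h=\frac12\bigl(\min\{k_h(x),k_h(y)\}-K_h(x,y)\bigr)>0$, again contradicting \eqref{test}.

\paragraph{Part (b).} Let $s=k_h(y)<t=k_h(x)$. By part (a), $K_h(x,y)=s$, and so $k_{hy}(x)\ge t-s>0$ by \eqref{two}. Suppose that $k_{hy}(y)>0$. Keep the last choice of $X$ and $Y$, and take
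\[
0<\beta<\min\{(t-s)/2,\ k_{hy}(y)\},\qquad\alpha=3\beta/4 .
\]
By part (a) at $hy$, every value of $K_{hy}$ on $\{x,y\}^2$ exceeds $\beta$. So $\kappa>\beta$, and opening either box at $hy$ makes the surplus of the other negative. Hence $D_{hy}=\alpha-\beta<0$.

At $h$ we have $a(h)=s+\alpha$ and $b(h)=s+\beta$, while
\[
b(hy)=\beta,\qquad b(hx)=\beta-(t-s)<0,\qquad a(hx)=\alpha-(t-s)/2<0 .
\]
By \eqref{D1}, $D_h=\alpha+\beta/2-\beta=\beta/4>0$. This is a reversal, so in fact $k_{hy}(y)=0$.\qed

\section{Proof of Lemma~\ref{lem:3}}

Lemma~\ref{lem:1}(b) with $y=x$ gives
\begin{equation}\label{diag}
K_h(x,z)\le k_h(x)\quad\text{for all prizes }x,z,
\end{equation}
that is, $\Delta_{hz}(x)\ge\Delta_{hx}(x)$. Replacing the entries of $h$ by $x$ one at a time gives the first inequality below, and $K\ge0$ gives the second:
\[
\Delta_{x^{n+|h|}}(x)\le\Delta_{hx^n}(x)\le\Delta_{x^n}(x).
\]
The sequence $\Delta_{x^n}(x)$ is nonnegative and nonincreasing. Call its limit $f(x)$. Then $\Delta_{hx^n}(x)\to f(x)$ for every $h$, and so
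\[
e_h(x):=\Delta_h(x)-f(x)=\sum_{n\ge0}k_{hx^n}(x)\ \ge\ k_h(x).
\]
If $x,x'$ have the same type and $k_h(x)<k_h(x')$, then repeated use of Lemma~\ref{lem:2}(b) gives $k_{hx^n}(x)=0<k_{hx^n}(x')$ for all $n\ge1$. Thus, within a type,
\begin{equation}\label{spent}
k_h(x)<k_h(x')\quad\Longrightarrow\quad e_h(x)=k_h(x).
\end{equation}

Fix $h$, a type $\tau$, and a prize $z$ of any type. Let $\lambda=\sup_{x\in\X_\tau}K_h(x,z)$, which lies between $0$ and $\Delta_h(z)$. We claim that
\begin{equation}\label{cut}
K_h(x,z)=\min\{e_h(x),\lambda\}\qquad(x\in\X_\tau).
\end{equation}
The left side is at most the right by \eqref{diag}. If $K_h(x,z)=\lambda$ we are done. Otherwise choose $x'\in\X_\tau$ with $K_h(x',z)>K_h(x,z)$. Lemmas \ref{lem:1}(b) and \ref{lem:2}(a) then give
\[
K_h(x,z)\ge K_h(x,x')=\min\{k_h(x),k_h(x')\}.
\]
But $k_h(x')\ge K_h(x',z)>K_h(x,z)$, so $k_h(x)\le K_h(x,z)<k_h(x')$. By \eqref{spent}, $e_h(x)\le K_h(x,z)$, which proves \eqref{cut}.

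It follows that $e_{hz}(x)=e_h(x)-K_h(x,z)=(e_h(x)-\lambda)^+$ for all $x\in\X_\tau$. Put $g=e_\varnothing$. Adding the entries of $h$ one at a time, in any chosen order, gives $e_h(x)=(g(x)-\theta_\tau(h))^+$, where $\theta_\tau(h)$ is the sum of the successive values of $\lambda$.\qed

\section{Proof of Theorem~\ref{thm:fin}}

We use the following standard consequences of Assumption~\ref{as:2}. The marginal utility $\Delta_h(x)$ does not rise when entries of $h$ are raised or new entries are appended. The difference $\Delta_h(x)-\Delta_{hh'}(x)$ is nonnegative and nondecreasing in $x$. In particular $K_\varnothing$ is nondecreasing in each argument. Clearly (b) implies (a).

\paragraph{(a) implies (c).}
\emph{Step 1: $K_\varnothing(x,y)=\gamma(y)$ for $y\le x$.} This step adapts Lemma~1 of \cite{OW}. If it fails, choose $\gamma(y)<b<a<K_\varnothing(x,y)$. Let $A$ and $B$ hold $x$ and $y$ for certain, with initial surpluses $a$ and $b$. Their costs are positive. The reservation value of $A$ is at most $y$, and that of $B$ lies in $(y,x]$. So the rule opens $B$, stops, and earns $b<a$, contrary to (a).

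It follows that $\Delta_x(y)=\varphi(y)$ for $y\le x$, and hence that $\varphi$ is nondecreasing.

\emph{Step 2: if $s=\gamma(y)<t=\gamma(x)$, then $\Delta_{y^j}(x)=\Delta_y(x)$ and $\Delta_{y^j}(y)=\varphi(y)$ for all $j\ge1$.} Since $y<x$,
\[
0\le\Delta_y(y)-\Delta_{y^j}(y)\le\Delta_y(x)-\Delta_{y^j}(x).
\]
So for each $j$ the first equality implies the second. Suppose the first holds for $j\le n$, but $\mu=\Delta_y(x)-\Delta_{y^{n+1}}(x)>0$.

For $0<q<1$ and $0<\delta<\min\{\mu,t-s\}$, let the box $[q,\delta]$ hold $x$ with probability $q$ and $y$ otherwise, and have surplus $q\delta$ at the list $y$. Its cost is positive, because $\Delta_y(x)=\varphi(x)+t-s>\delta$. By Step~1 and the choice of $n$, its surplus is
\[
\begin{array}{ll}
s+q\delta&\text{at }\varnothing,\\
q\delta&\text{at }y^j,\ 1\le j\le n,\\
\text{at most }q(\delta-\mu)<0&\text{at }y^{n+1},\\
q\bigl(s+\delta-\gamma(w)\bigr)&\text{at a single prize }w\in[y,x].
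\end{array}
\]
In particular the surplus is negative once $x$ has been found. The initial reservation value is the least $w$ with $\gamma(w)=s+\delta$, which is finite and strictly increasing in $\delta$.

Take $n+1$ copies of $[\frac12,\delta]$ and one box $[q,\delta']$ with $\delta<\delta'<\min\{\mu,t-s\}$. The rule opens $[q,\delta']$ first. After that, at most $n$ further boxes can be opened at a positive surplus, so it earns at most
\[
s+q\delta'+\delta(1-2^{-n}).
\]
Opening only the copies, until $x$ appears or they run out, earns $s+\delta(1-2^{-n-1})$. This is greater when $q$ is small, contrary to (a).

\emph{Step 3.} With $x,y$ as in Step~2, we now have $u(xy^j)=u(y^j)+\Delta_y(x)=u(x)+j\varphi(y)$ for $j\ge1$. So $\Delta_{xy^j}(y)=\Delta_x(y)$ for all $j\ge0$. For $z\le y$,
\[
0\le\Delta_x(z)-\Delta_{xy^j}(z)\le\Delta_x(y)-\Delta_{xy^j}(y)=0,
\]
and thus $\Delta_{xy^j}(z)=\varphi(z)$.

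Let $x_1\ge\cdots\ge x_n$ with $x_2<\bar y$. Take $y=x_2$, and $x\ge x_1$ with $\gamma(x)>\gamma(y)$. For $\ell\ge2$,
\[
\varphi(x_\ell)=\Delta_{xy^{\ell-2}}(x_\ell)\le\Delta_{x_1\cdots x_{\ell-1}}(x_\ell)\le\Delta_{x_1}(x_\ell)=\varphi(x_\ell).
\]
Summing over $\ell$ gives \eqref{fin}. The case $x_2=\bar y$ follows by continuity if $\bar y>0$, and is immediate if $\bar y=0$.

\paragraph{(c) implies (b).}
Let $\hat u$ be the right side of \eqref{fin}, defined for all vectors. It has the form \eqref{one} with $f=\varphi$, $g=\gamma$ and $m_2=\infty$. Also $u\le\hat u$, since $\Delta_{x_1\cdots x_{\ell-1}}(x_\ell)\le\Delta_{x_\ell}(x_\ell)=\varphi(x_\ell)$ for $\ell\ge2$. Define $r_i$ by \eqref{r} for $\hat u$, and let $x_i^*<\infty$ be the initial reservation value of box $i$ under $u$.

We first check that $x_i^*\le\bar y$. If $\bar y\le w<\infty$, then $K_\varnothing(x,w)=K_\varnothing(x,\bar y)$ for every $x$. For $x\le\bar y$ both equal $\gamma(x)$, by (c). For $x>\bar y$ both lie between $\gamma(\bar y)$ and $\gamma(\max\{x,w\})=\gamma(\bar y)$. So the surplus at a single prize $w$ is constant for $w\ge\bar y$, and a finite reservation value cannot exceed $\bar y$.

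Let $w$ now be the greatest entry of a list $h$, with $w=0$ if $h$ is empty. If $w\le\bar y$, then (c) shows that the surplus of box $i$ at $h$ is
\[
E\varphi(X_i)+E\bigl(\gamma(X_i)-\gamma(w)\bigr)^+-c_i .
\]
Hence $x_i^*$ is the least $y\ge0$ with $\gamma(y)\ge r_i$, and $\gamma(x_i^*)=r_i$ whenever $x_i^*>0$. The same formula shows that the reservation value at $h$ is still $x_i^*$ if $w<x_i^*$. If $w\ge x_i^*$ it is $0$, because surpluses do not rise.

However ties are broken, the rule therefore opens a box of greatest $r_i$ as long as that $r_i$ exceeds $\gamma(w)$, and then stops. By Theorem~\ref{thm:suf} it is optimal for $\hat u$. It stops as soon as it finds a prize of at least $\bar y$, so by (c) it has the same payoff under $u$ as under $\hat u$. Since $u\le\hat u$, it is optimal for $u$. This half of the proof applies to all distributions with $Eu(X_i)<\infty$.\qed

\end{document}
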